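# NEARLY TIGHT TIME BOUNDS UNDER GAP-ETH FOR APPROXIMATING SPHERICAL $k$-MEANS WITH PENALTIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local search gives a constant approximation ratio for the spherical $k$-means problem with penalties. We study the cost of bringing the ratio close to $1$ when the dimension is part of the input. Under the Gap Exponential Time Hypothesis (Gap-ETH), and for $\epsilon$ below an absolute constant, ratio $1+\epsilon$ requires time $2^{\Omega(k/\epsilon^2)}$. This holds for $k=1$ with unit penalties and for $k\ge2$ without penalties. In contrast, the exponent for Euclidean $k$-means is known to be $\tilde O(k/\epsilon)$. We also give a randomized scheme for arbitrary penalties whose running time is $(k+1)^{O(k/\epsilon^2)}$ times a polynomial, so the exponent is tight up to a factor $O(\log(k+1))$. Finally, without any hypothesis, we determine the exact worst-case loss from spanning each center by $m$ input nodes. It is $1+(0.3002\ldots+o(1))/\sqrt m$.

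## 1. Introduction

Many data sets are compared by direction rather than by position, and are therefore clustered on the unit sphere. In the spherical $k$-means problem with penalties (Sph-$k$-MP), the input is a collection $\mathcal N$ of $n$ unit vectors, called nodes, with penalties $p_j\ge0$. The task is to choose a set $S$ of at most $k$ unit vectors minimizing
$$\mathrm{Cost}(S)=\sum_{j\in\mathcal N}\min\Big\{p_j,\ \min_{s\in S}(1-j\cdot s)\Big\}.$$

One line of research seeks constant ratios in polynomial time. For Euclidean $k$-means, Kanungo et al. [14] obtain $9+\epsilon$ by local search, and Anand et al. [2] reach $3+\ln2+\epsilon$ by dual fitting. On the sphere, Zhang et al. [20] obtain $2(4+\sqrt7)+\epsilon$ without penalties. Wu, Lv, Wang and Xu [19] obtain $4(11+4\sqrt7)+\epsilon$ for Sph-$k$-MP, using single swaps with the nodes as candidate centers. We ask how much time is needed to push this ratio toward $1$, and what must replace the nodes as candidates.

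A second line of research answers such questions in Euclidean space. Inaba et al. [13] show that using means of $m$ nodes as centers loses a factor of at most $1+1/m$. Kumar et al. [16] give a linear-time scheme for fixed $k$ and $\epsilon$, and Feldman et al. [11] reduce the dependence on these parameters to $2^{\tilde O(k/\epsilon)}$. Repairing an approach of Cohen-Addad et al. [7], Karthik and Minzer [15] exclude time $2^{(k/\epsilon)^{1-\beta}}\mathrm{poly}(n,d)$ for every constant $\beta\in(0,1)$. Their main theorem assumes a weak form of the Exponential Time Hypothesis (ETH) and takes $k$ somewhat larger than $1/\epsilon$. A Euclidean instance can be placed in a small spherical cap with negligible distortion, so such bounds carry over to the sphere. We know of no earlier lower bound for the sphere whose exponent is $k/\epsilon^2$.

In this work, we show that the sphere behaves differently from Euclidean space.

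- Under Gap-ETH, ratio $1+\epsilon$ needs time $2^{\Omega(k/\epsilon^2)}$ for small $\epsilon$. This holds with $k$ fixed, with $\epsilon$ fixed, and with both varying. Under ETH, the exponent loses a polylogarithmic factor (Theorem 4.5).
- Randomized time $(k+1)^{O(k/\epsilon^2)}$ times a polynomial suffices for arbitrary penalties (Theorem 5.4). For fixed $k$, the limit of polynomial time under Gap-ETH is therefore the ratio $1+\Theta(1/\sqrt{\log n})$ (Corollary 5.5).
- Centers spanned by $m$ nodes lose an explicit factor $\rho_m=1+\Theta(1/\sqrt m)$ in the worst case (Theorem 6.1). A candidate set that gives ratio $1+\epsilon$ for all penalties may need $n^{\Omega(1/\epsilon^2)}$ points, for small $\epsilon$ and large $n$ (Theorem 6.2).

The difference comes from clusters of $D$ nearly orthogonal unit vectors. Such a cluster costs about $D$ in both problems. The best Euclidean center saves $O(1)$, while the best spherical center saves about $\sqrt D$. Relative error $\epsilon$ can thus detect the structure of spherical clusters of size $1/\epsilon^2$. This square-root saving also underlies the coreset lower bound of Cohen-Addad et al. [8]. We use it to make $k$ centers solve a maximum cut instance on $\Theta(k/\epsilon^2)$ vertices.

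Section 2 fixes notation and states the results we use. Section 3 describes the reduction, and Section 4 analyzes it. Section 5 gives the approximation scheme, and Section 6 treats candidate centers. We conclude in Section 7.

## 2. Preliminary

Let $\mathcal S^d=\{x\in\mathbb R^d:\|x\|=1\}$. For $a,b\in\mathcal S^d$, put
$$d(a,b)=1-a\cdot b=\tfrac12\|a-b\|^2,$$
and let $d(a,S)=\min_{s\in S}d(a,s)$. Then
$$d(a,c)\le2d(a,b)+2d(b,c).\tag{1}$$
Nodes may coincide. In statements about running time, the input is rational and $L$ is its length. We write $\mathrm{OPT}$ for the optimal cost. Since $d(a,b)\le2$, the problem without penalties is the case $p_j=2$ for all $j$.

For $F\subseteq\mathcal N$, let $u(F)=\sum_{j\in F}j$. Serving $F$ from a center $c$ costs $|F|-u(F)\cdot c$. The least cost of $F$ as a cluster is therefore
$$\mathrm{cost}(F)=|F|-\|u(F)\|.\tag{2}$$

We use the randomized form of Gap-ETH [10, 17].

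**Gap-ETH.** *There are constants $\beta,\lambda_0>0$ such that no randomized algorithm with running time $O(2^{\lambda_0\ell})$ distinguishes, with probability $2/3$, satisfiable 3-CNF formulas with $\ell$ clauses from those in which every assignment violates at least $\beta\ell$ clauses.*

ETH is equivalent to the statement that satisfiability of 3-CNF formulas with $\ell$ clauses cannot be decided deterministically in time $2^{o(\ell)}$ [12].

Let $\mathrm{mc}(G)$ be the size of a maximum cut in a loopless multigraph $G=(V,E)$. The standard reductions of Papadimitriou and Yannakakis [18] turn a formula into a bounded-degree multigraph on $O(\ell)$ vertices, together with an integer $t$. Satisfiable formulas give $\mathrm{mc}\ge t$, and formulas of the second kind give $\mathrm{mc}\le t-\Omega(\ell)$.

We can make this graph regular. Fix a perfect square $\Delta\ge4$ that bounds its degrees. Take two copies of the graph, and join the two copies of each vertex $v$ by $\Delta-\deg v$ edges. The new maximum cut is $2\,\mathrm{mc}+\sum_v(\Delta-\deg v)$, because the copies can be colored oppositely. This gives the following form of the hypothesis.

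**Fact 2.1.** *Under Gap-ETH, there are constants $\gamma,\lambda\in(0,1)$ and a perfect square $\Delta\ge4$ for which the following problem has no randomized $O(2^{\lambda h})$-time algorithm. Given a loopless $\Delta$-regular multigraph $G$ on $h$ vertices and an integer $0\le t\le|E|$, distinguish*
$$\text{YES: }\ \mathrm{mc}(G)\ge t\qquad\text{from}\qquad\text{NO: }\ \mathrm{mc}(G)\le t-\gamma h.$$

Our scheme starts from the algorithm of [19], run with the usual relative-improvement stopping rule [3]. We quote the constant $4(11+4\sqrt7)<87$ from the abstract of that paper. Any other constant would serve equally well.

**Fact 2.2** ([19]). *In polynomial time, one can find $S_0\subseteq\mathcal N$ with $|S_0|\le k$ and $\mathrm{Cost}(S_0)\le87\,\mathrm{OPT}$.*

## 3. Reduction from maximum cut

We first explain how to place a signed graph on the sphere. Let $H$ be a loopless multigraph with edge signs $\sigma_e\in\{-1,1\}$ and degrees at most $B$, where $B$ is a perfect square. Each vertex becomes a node as follows.

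- Each edge $e$ receives one coordinate. In it, one endpoint has entry $1/\sqrt B$ and the other has entry $\sigma_e/\sqrt B$.
- Each vertex $j$ receives $B-\deg j$ private coordinates, with entries $1/\sqrt B$.

All other entries are zero. We call this the *$B$-embedding* of $H$. Its nodes are rational unit vectors, and nonadjacent nodes are orthogonal. If $\sigma(F)$ denotes the sum of the signs of the edges inside $F$, then
$$\|u(F)\|^2=|F|+\frac2B\,\sigma(F).\tag{3}$$

The reduction uses the constants
$$B=4\Delta^2,\qquad R=(\Delta+1)B,\qquad\eta=\frac{\gamma}{4R},\qquad k_0=\lceil2R/\eta\rceil.$$

**Construction 1.** The input is a graph $G=(V,E)$ as in Fact 2.1 and a number $k$ of centers.

**Case 1: $k=1$.** Make every edge of $G$ negative and take the $\Delta$-embedding. Set all penalties to $1$.

**Case 2: $2\le k<k_0$.** Take the nodes of Case 1. Add $k-2$ new coordinates, and for each of them add a *heavy group* of $h^2$ copies of its unit vector. There are no penalties.

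**Case 3: $k\ge k_0$.** Form a signed multigraph $H$ on $V\cup(E\times\{0,1\})$. Join $(e,i)$ to each endpoint of $e$ by one positive edge. Call the following pairs *conflicts*:

- two adjacent vertices of $G$;
- $(e,0)$ and $(f,1)$, whenever $e$ and $f$ share an endpoint, including the case $e=f$.

Join each conflict by $2\Delta$ negative edges. Take the $B$-embedding of $H$, with no penalties.

In Case 3, a vertex in $V$ has degree at most $2\Delta+2\Delta^2$ in $H$. A vertex $(e,i)$ has degree at most $2+2\Delta(2\Delta-1)$. Both bounds are at most $B$, so the embedding is defined.

Cases 1 and 2 use the familiar encoding of cuts by an incidence matrix (cf. [1]). Case 3 is the main one. It passes through the objective $\sum_F\sigma(F)$ of correlation clustering [4], which puts no limit on the number of parts. As in [7, 15], a good solution is then assembled by distributing small pieces among $k$ colors.

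## 4. Analysis

We use the following notation.

- $\mathrm{mc}$: the value $\mathrm{mc}(G)$.
- $\mathrm{cut}(F)$: the number of edges of $G$ with exactly one endpoint in $F\subseteq V$.
- $\nu$: the number $\min\{k,2\}$.
- $Q(x)$: in Case 3, the number $n+\frac2B(|E|+x)$.

In Case 3 we have $n=(\Delta+1)h$, and $n\le Q(x)\le2n$ for $0\le x\le|E|$.

We begin with a bounded number of centers.

**Lemma 4.1.** *In Cases 1 and 2, for $h\ge2$,*
$$h-\nu\sqrt{\mathrm{mc}/\Delta}-\tfrac12\ \le\ \mathrm{OPT}\ \le\ h-\nu\sqrt{\mathrm{mc}/\Delta}.$$

**Proof.** By (3) and regularity, $\|u(F)\|^2=\mathrm{cut}(F)/\Delta$ for $F\subseteq V$. In Case 1, serving $F$ and penalizing the other nodes costs $h-\sqrt{\mathrm{cut}(F)/\Delta}$. The claim follows.

In Case 2, use the heavy groups and the two sides of a maximum cut as clusters. This gives the upper bound.

For the lower bound, take an optimal partition that keeps equal nodes together. A cluster containing two heavy groups costs at least $(2-\sqrt2)h^2>h$. The heavy groups therefore lie in $k-2$ different clusters. A cluster made of a heavy group and a set $F\subseteq V$ costs
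$$h^2+|F|-\sqrt{h^4+\|u(F)\|^2}\ \ge\ |F|-\frac{|F|^2}{2h^2}.$$
Each of the other two clusters is a set $F\subseteq V$, possibly empty, and costs at least $|F|-\sqrt{\mathrm{mc}/\Delta}$. Summing over the clusters and using $\sum|F|^2\le h^2$ completes the proof. $\square$

The next two lemmas concern Case 3.

**Lemma 4.2.** *Every partition of the nodes, into any number of parts, satisfies*
$$\sum_F\|u(F)\|^2\le Q(\mathrm{mc}).$$
*Equality holds for some partition whose parts have at most $\Delta+1$ nodes each.*

**Proof.** By (3), we must compare $\sum_F\sigma(F)$ with $|E|+\mathrm{mc}$.

Suppose that a part contains a conflict. Move one node of the conflict to a new singleton part. This removes at most $2\Delta$ positive edges and at least $2\Delta$ negative edges from the sum, so the sum does not decrease. After finitely many moves, no part contains a conflict. The sum then counts the positive edges inside parts.

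Fix $v\in V$. All nodes $(e,i)$ in the part of $v$ with $e$ incident to $v$ have the same index $i$. Let $\chi(v)$ be this index, or $0$ if there is no such node.

The endpoints of an edge $e$ lie in different parts. Hence each of $(e,0)$ and $(e,1)$ contributes at most one positive edge. If both contribute, then $e$ has an endpoint of each color under $\chi$. The sum is thus at most $|E|+\mathrm{mc}$.

Conversely, let $\chi:V\to\{0,1\}$ be a maximum cut. Start with one part for each $v\in V$. Put $(e,i)$ in the part of an endpoint of $e$ of color $i$, if there is one, and otherwise make it a singleton. These parts contain no conflicts and have at most $\Delta+1$ nodes. Each cut edge contributes two and each other edge contributes one, so equality holds. $\square$

We now pass from many small parts to $k$ clusters. Concavity of the square root gives the lower bound without any assumption that the clusters are balanced.

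**Lemma 4.3.** *If $k_0\le k\le\eta h/(2\Delta+2)$, then*
$$n-\sqrt{kQ(\mathrm{mc})}\ \le\ \mathrm{OPT}\ \le\ n-(1-\eta)\sqrt{kQ(\mathrm{mc})}.$$

**Proof.** Write $Q=Q(\mathrm{mc})$. For any partition $F_1,\dots,F_k$, the Cauchy–Schwarz inequality and Lemma 4.2 give
$$\sum_a\|u(F_a)\|\le\Big(k\sum_a\|u(F_a)\|^2\Big)^{1/2}\le\sqrt{kQ}.$$
The lower bound follows from (2).

For the upper bound, call the small parts from Lemma 4.2 *pieces*. Give a piece $F$ the weight $\|u(F)\|^2$. Each weight is at most $W=(\Delta+1)^2$, and the weights sum to $Q$. Each piece is adjacent in $H$ to at most $R$ other pieces.

Place the pieces one at a time into $k$ bins. Each piece goes to a lightest bin among those that contain no adjacent piece. At least $k-R$ bins are available, so the chosen bin has load at most $Q/(k-R)$ beforehand. Every final load is therefore at most
$$\Lambda=\frac Q{k-R}+W\le\frac Qk\Big(1+\frac{2R}k+\frac{kW}Q\Big)\le\frac Qk(1+2\eta).$$
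The first inequality uses $k\ge2R$. The second uses the two bounds on $k$ and $Q\ge(\Delta+1)h$.

Use the bins as clusters $F_1,\dots,F_k$. Different pieces in one bin have orthogonal sums, so $\|u(F_a)\|^2$ equals the load of bin $a$. Hence
$$\sum_a\|u(F_a)\|\ge\frac{\sum_a\|u(F_a)\|^2}{\sqrt\Lambda}\ge\sqrt{\frac{kQ}{1+2\eta}}\ge(1-\eta)\sqrt{kQ}.$$
The upper bound follows from (2). $\square$

**Lemma 4.4.** *There is a constant $c_0>0$ with the following property. For all large $h$ and all $1\le k\le c_0h$, there is an explicit number $T\le(\Delta+1)h$, depending only on $h,k,t$, such that*
$$\text{YES}\ \Rightarrow\ \mathrm{OPT}\le T,\qquad\qquad\text{NO}\ \Rightarrow\ \mathrm{OPT}\ge T+c_0\sqrt{kh}.$$

**Proof.** Take $c_0=\min\{\eta/(2\Delta+2),\ \gamma/(4\Delta\sqrt{k_0})\}$.

For $k<k_0$, put $T=h-\nu\sqrt{t/\Delta}$. Lemma 4.1 settles the YES case. In the NO case, the same lemma and $\mathrm{mc}\le t\le\Delta h/2$ give
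$$\mathrm{OPT}-T\ge\frac{t-\mathrm{mc}}{\sqrt\Delta\,(\sqrt t+\sqrt{\mathrm{mc}})}-\frac12\ge\frac{\gamma\sqrt h}{2\Delta}-\frac12\ge c_0\sqrt{kh}$$
for large $h$.

For $k\ge k_0$, put $T=n-(1-\eta)\sqrt{kQ(t)}$. Lemma 4.3 settles the YES case. In the NO case, $Q(t)\le2n$ gives
$$Q(\mathrm{mc})\le Q(t)-\frac{2\gamma h}B\le\Big(1-\frac\gamma R\Big)Q(t)\le(1-2\eta)^2Q(t).$$
By Lemma 4.3, $\mathrm{OPT}-T\ge\eta\sqrt{kQ(t)}\ge c_0\sqrt{kh}$. $\square$

We want the theorem to apply even to algorithms designed for one relation between $k$ and $\epsilon$. Consider a set of pairs $(k,\epsilon)$ in which $k$ and $1/\epsilon$ are positive integers. Call it a *regime* if, for every large integer $x$, one can find in time $x^{O(1)}$ a pair in the set with $x\le k/\epsilon^2\le2x$. Examples are a fixed $k$ with $\epsilon\to0$, a fixed $\epsilon$ with $k\to\infty$, and $k=\lceil\epsilon^{-\alpha}\rceil$ for a fixed rational $\alpha>0$.

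**Theorem 4.5.** *Assume Gap-ETH. There are constants $c_1,\epsilon_0>0$ such that, in every regime with $\epsilon\le\epsilon_0$, no randomized algorithm finds a $(1+\epsilon)$-approximation for Sph-$k$-MP with probability $2/3$ in time*
$$2^{c_1k/\epsilon^2}L^{O(1)}.$$
*This holds even if every node has $O(1)$ nonzero coordinates, all penalties equal $1$ when $k=1$, and there are no penalties when $k\ge2$.*

*Under ETH, the same statement holds for deterministic algorithms, with the exponent replaced by $(k/\epsilon^2)/\log^{b}(k/\epsilon^2)$ for some constant $b$.*

**Proof.** Put $C=\lceil4(\Delta+1)^2/c_0^2\rceil$, $\epsilon_0=\sqrt{c_0/(2C)}$ and $c_1=\lambda/(4C)$. Given $(G,t)$ with $h$ large, choose a pair in the regime with
$$Ch\le k/\epsilon^2\le2Ch.$$
Then $k\le2C\epsilon_0^2h=c_0h$, so Lemma 4.4 applies. Run the supposed algorithm on the output of Construction 1.

In the YES case, with probability at least $2/3$, the returned solution costs at most
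$$T+\epsilon(\Delta+1)h\le T+(\Delta+1)\sqrt{kh/C}\le T+\tfrac12c_0\sqrt{kh}.$$
In the NO case, every solution costs at least $T+c_0\sqrt{kh}$. Computing $T$ and the returned cost to constant additive error separates the two cases. Since $L=h^{O(1)}$, the total time is $2^{\lambda h/2}h^{O(1)}$. This contradicts Fact 2.1.

For the last statement, we use Dinur's PCP theorem [9]. In polynomial time, it reduces satisfiability of a formula with $\ell$ clauses to a constant-gap instance with $O(\ell\log^{b'}\ell)$ clauses, for a constant $b'$. The reductions of Section 2 then give $h=O(\ell\log^{b'}\ell)$. With $b=b'+1$, the argument above decides satisfiability in time $2^{o(\ell)}$. $\square$

## 5. A nearly matching approximation scheme

We now refine the solution of Fact 2.2. As in Bhattacharya et al. [5, 6], we estimate each cluster mean from copies of existing centers and from nodes sampled according to their current cost. A preliminary sample handles the nodes that $S_0$ penalizes but the optimum serves. Importance weights allow one sample of size $O(k/\epsilon^2)$ to serve all clusters.

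For $0<\epsilon\le1$, put
$$\delta=1/\lceil35000/\epsilon\rceil,\qquad m=\delta^{-2},\qquad M=km.$$

**Algorithm 1.**

**Step 0.** Compute $S_0$ by Fact 2.2, and let $Z=\mathrm{Cost}(S_0)$. If $Z=0$, output $S_0$. Otherwise, define the distribution $q_j=\min\{p_j,d(j,S_0)\}/Z$.

**Step 1.** Draw $k$ nodes independently from $q$, and add them to $S_0$ to obtain $S$. For each node $j$, let $s_j$ be a nearest point of $S$, and put $y_j=j-s_j$.

**Step 2.** Draw further nodes $i_1,\dots,i_M$ independently from $q$.

**Step 3.** Enumerate all choices of

- disjoint sets $I_1,\dots,I_k\subseteq\{1,\dots,M\}$;
- vectors $b_1,\dots,b_k$, each the mean of $m$ points of $S$, with repetition allowed;
- numbers $N_1,\dots,N_k\in\{(1+\delta)^i:0\le i\le\lceil\log_{1+\delta}n\rceil\}$.

For each choice, compute
$$w_a=\frac1M\sum_{l\in I_a}\frac{y_{i_l}}{q_{i_l}},\qquad v_a=b_a+\frac{w_a}{N_a}\qquad(a=1,\dots,k).$$
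Record the solution with centers $v_a/\|v_a\|$, using an arbitrary unit vector when $v_a=0$.

**Step 4.** Perform Steps 1–3 independently $4(k/\delta)^k$ times, and output a cheapest recorded solution.

For the analysis, fix optimal centers $o_1,\dots,o_k$. Let $C_a$ be the set of unpenalized nodes served by $o_a$, so that $d(j,o_a)\le p_j$ for $j\in C_a$. After Step 1, define
$$A=\{j:d(j,S)\le4p_j\},\qquad F_a=C_a\cap A.$$
For $j\in A$, we have $d(j,S)\le4\min\{p_j,d(j,S_0)\}$. Therefore
$$\|y_j\|^2\le8Zq_j\quad(j\in A),\qquad\qquad\sum_{j\in A}\|y_j\|^2\le8Z.\tag{4}$$

**Lemma 5.1.** *With probability at least $(\delta/k)^k$, Step 1 gives $\sum_a\sum_{j\in C_a\setminus A}p_j\le\delta Z$.*

**Proof.** Let $P_a=\{j\in C_a:p_j<d(j,S_0)\}$. Then $C_a\setminus A\subseteq P_a$, and $q_j=p_j/Z$ on $P_a$. If $P_a$ has total penalty below $\delta Z/k$, we require nothing of the $a$th draw.

Otherwise, order $P_a$ by nondecreasing penalty, and take the shortest prefix with total penalty at least $\delta Z/k$. With probability at least $\delta/k$, the $a$th draw $z$ lies in this prefix. Suppose that it does, and let $j$ be the last node of the prefix or any later node. By (1),
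$$d(j,z)\le2d(j,o_a)+2d(z,o_a)\le2p_j+2p_z\le4p_j,$$
so $j\in A$. The remaining nodes of the prefix have total penalty below $\delta Z/k$. The lemma follows because the $k$ draws are independent. $\square$

In what follows, we omit the indices $a$ with $F_a=\emptyset$. Let $f_a=|F_a|$, and let $\mu_a$ be the mean of $F_a$.

**Lemma 5.2.** *Fix the outcome of Step 1. With probability at least $1/2$, some choice in Step 3 satisfies $\sum_af_a\|v_a-\mu_a\|^2\le132\,\delta^2Z$.*

**Proof.** Let $\bar s_a$ and $\bar y_a$ be the means of $s_j$ and $y_j$ over $F_a$. Choose $I_a=\{l:i_l\in F_a\}$, and choose $N_a$ with $f_a\le N_a\le(1+\delta)f_a$. Then
$$v_a-\mu_a=(b_a-\bar s_a)+\frac{w_a-f_a\bar y_a}{N_a}+\Big(\frac{f_a}{N_a}-1\Big)\bar y_a.\tag{5}$$
We bound the three terms in turn.

Averaging $m$ independent uniform draws from $(s_j)_{j\in F_a}$ divides the variance by $m$. Hence some choice of $b_a$ satisfies
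$$f_a\|b_a-\bar s_a\|^2\le\frac1m\sum_{j\in F_a}\|s_j-\bar s_a\|^2\le\frac1m\sum_{j\in F_a}\|s_j-o_a\|^2\le\frac1m\sum_{j\in F_a}\big(2\|y_j\|^2+4d(j,o_a)\big).$$
By (4) and $\mathrm{OPT}\le Z$, the sum over $a$ is at most $20\delta^2Z$.

By (4), every $j\in A$ with $q_j=0$ has $y_j=0$. Thus $\mathbb E\,w_a=f_a\bar y_a$, and
$$\mathbb E\|w_a-f_a\bar y_a\|^2\le\frac1M\sum_{j\in F_a,\ q_j>0}\frac{\|y_j\|^2}{q_j}\le\frac{8Zf_a}M.$$
So $\sum_af_a\|w_a-f_a\bar y_a\|^2/N_a^2$ has expectation at most $8Zk/M=8\delta^2Z$. By Markov's inequality, it is at most $16\delta^2Z$ with probability at least $1/2$.

Finally,
$$\sum_af_a(1-f_a/N_a)^2\|\bar y_a\|^2\le\delta^2\sum_{j\in A}\|y_j\|^2\le8\delta^2Z.$$
By (5), the total error is at most $3(20+16+8)\delta^2Z$. $\square$

The next lemma bounds the loss from normalizing an estimated mean. Its factor $1/\delta$ is the reason that the exponent is quadratic in $1/\epsilon$.

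**Lemma 5.3.** *Let $F$ be a nonempty set of nodes with mean $\mu$. Let $v$ be a vector and $c$ a unit vector with $v=\|v\|c$. Then*
$$\sum_{j\in F}d(j,c)\le(1+\delta)\,\mathrm{cost}(F)+\frac3\delta\,|F|\,\|v-\mu\|^2.$$

**Proof.** Put $r=\|\mu\|\le1$, $\xi=\|v-\mu\|$ and $x=r-\mu\cdot c$. We have
$$\|rc-\mu\|\le\big|r-\|v\|\big|+\xi\le2\xi.$$
It follows that $x=c\cdot(rc-\mu)\le2\xi$ and $2rx=\|rc-\mu\|^2\le4\xi^2$. Therefore
$$x=rx+(1-r)x\le2\xi^2+2(1-r)\xi\le\delta(1-r)+(2+1/\delta)\xi^2.$$
The claim follows from $\sum_{j\in F}d(j,c)=|F|(1-r+x)$ and $\mathrm{cost}(F)=|F|(1-r)$. $\square$

**Theorem 5.4.** *For arbitrary penalties and $0<\epsilon\le1$, Algorithm 1 finds a $(1+\epsilon)$-approximation for Sph-$k$-MP with probability at least $2/3$, in time $(k+1)^{O(k/\epsilon^2)}L^{O(1)}$.*

**Proof.** In one repetition, the events of Lemmas 5.1 and 5.2 both occur with probability at least $\frac12(\delta/k)^k$. So they both occur in some repetition with probability at least $1-\exp(-2)>2/3$.

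Consider the solution given by Lemma 5.2 in that repetition. Serve each $F_a$ from the $a$th center, and penalize all other nodes. By Lemmas 5.1–5.3, the cost is at most
$$(1+\delta)\mathrm{OPT}+\delta Z+396\,\delta Z\le\mathrm{OPT}+398\,\delta Z\le(1+34626\,\delta)\,\mathrm{OPT}.$$
The centers are represented by the rational vectors $v_a$. Their costs can be evaluated within a factor $1+\delta$ in time polynomial in $L$ and $M$. This accuracy suffices in Step 4, since $(1+\delta)(1+34626\,\delta)\le1+\epsilon$.

The number of choices in Step 3 is at most
$$(k+1)^M\,(2k)^{km}\,\big((2/\delta)(1+\ln n)\big)^k.$$
Since $(1+\ln n)^k\le k!\exp(1+\ln n)\le3\,k!\,n$, the time bound follows. $\square$

For each fixed $k$, we can now say how far the ratio of [19] can be improved in polynomial time.

**Corollary 5.5.** *Fix $k\ge1$. For every constant $\theta>0$, Sph-$k$-MP has a randomized polynomial-time algorithm with ratio $1+\theta/\sqrt{\log n}$. Under Gap-ETH, it has none with ratio $1+o(1/\sqrt{\log n})$.*

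**Proof.** For the first claim, apply Theorem 5.4 with $\epsilon=\min\{1,\theta/\sqrt{\log n}\}$.

For the second, suppose that such an algorithm runs in time $O(L^b)$, with $b\ge1$. In Construction 1, repeat every node $2^{\lceil\lambda h/(2b)\rceil}$ times. This multiplies all costs by the same factor and makes $\log n=\Theta(h)$. The ratio is then $1+o(1/\sqrt h)$, which separates the two cases of Lemma 4.4 for large $h$. The running time is $2^{\lambda h/2}h^{O(1)}$, contrary to Fact 2.1. $\square$

## 6. Centers built from few nodes

The algorithm of [19] takes single nodes as centers. A natural way to improve it is to allow combinations of several nodes. Let $\mathrm{OPT}_m$ be the least cost of a solution in which each center lies in the linear span of at most $m$ nodes. Define
$$g_m(r)=\frac{r^2\sqrt m}{\sqrt{1+(m-1)r^2}},\qquad\rho_m=\sup_{0\le r<1}\frac{1-g_m(r)}{1-r}.$$
The upper bound below adapts the sampling argument of [13].

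**Theorem 6.1.** *For every $m\ge1$, the supremum of $\mathrm{OPT}_m/\mathrm{OPT}$ over all instances with $\mathrm{OPT}>0$ equals $\rho_m$. Normalized sums of $m$ nodes, with repetition allowed, achieve the upper bound. Moreover:*

1. *$\rho_m=1+1/m$ for $m\le3$, and $\rho_m>1+1/m$ for $m\ge4$;*
2. *$\rho_m\le1+1/\sqrt m$;*
3. *$\sqrt m\,(\rho_m-1)\to\big((\sqrt5-1)/2\big)^{5/2}=0.3002\ldots$ as $m\to\infty$.*

**Proof.** Consider an optimal cluster $F$ with mean $\mu$, and let $r=\|\mu\|$. If $r\in\{0,1\}$, any node of $F$ is an optimal center for it. Otherwise, let $Y$ be the sum of $m$ independent uniform nodes of $F$. Then
$$\mathbb E[\mu\cdot Y]=mr^2,\qquad\mathbb E\|Y\|\le\sqrt{m+m(m-1)r^2}.$$
Hence $\mathbb E\big[\mu\cdot Y-g_m(r)\|Y\|\big]\ge0$. Outcomes with $Y=0$ contribute zero, and $Y\ne0$ has positive probability. So some nonzero outcome has $\mu\cdot Y/\|Y\|\ge g_m(r)$. The center $Y/\|Y\|$ serves $F$ at cost at most $|F|(1-g_m(r))\le\rho_m\mathrm{cost}(F)$. Doing this in every cluster, with the same penalized set, gives $\mathrm{OPT}_m\le\rho_m\mathrm{OPT}$.

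For the lower bound, take $k=1$, no penalties, and the nodes
$$j_i=r\,\mathbf e_0+\sqrt{1-r^2}\,\mathbf e_i\qquad(i=1,\dots,n),$$
where $\mathbf e_0,\dots,\mathbf e_n$ are orthonormal. The center $\mathbf e_0$ shows that $\mathrm{OPT}\le n(1-r)$. Let $c=\sum_{i\in I}\alpha_ij_i$ be a unit vector with $|I|\le m$, and put $\alpha=\sum_i\alpha_i$. Then
$$1=r^2\alpha^2+(1-r^2)\sum_i\alpha_i^2\ge\alpha^2\,\frac{1+(m-1)r^2}m.$$
For $i\notin I$, this gives $j_i\cdot c=r^2\alpha\le g_m(r)$. Thus $\mathrm{OPT}_m\ge(n-m)(1-g_m(r))$. Letting $n\to\infty$ and taking the supremum over $r$ gives the lower bound $\rho_m$.

For item 1, note that $g_m(1)=1$, so $\rho_m$ is the supremum of the slopes of the chords of $g_m$ ending at $1$. We have $g_m'(1)=1+1/m$ and
$$g_m''(r)=\frac{\sqrt m\,\big(2-(m-1)r^2\big)}{(1+(m-1)r^2)^{5/2}}.$$
So $g_m$ is convex on $[0,1]$ for $m\le3$, and strictly concave near $1$ for $m\ge4$. Item 1 follows.

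For the other items, put $x=r\sqrt m$ and $z=\sqrt{1+x^2-r^2}$, so that $z\ge\max\{1,x\}$. Since $g_m(r)=rx/z$ and $z^2-x^2=1-r^2$,
$$\sqrt m\,\Big(\frac{1-g_m(r)}{1-r}-1\Big)=\frac{x(1+r)}{z(z+x)}.$$
The right side is at most $1$, which proves item 2. It is also at most $1/x$. As $m\to\infty$, it converges uniformly for bounded $x$ to $x-x^2/\sqrt{1+x^2}$. Its supremum therefore converges to the maximum of this function. The derivative vanishes exactly when $x^4+x^2=1$, and substituting $x^2=(\sqrt5-1)/2$ proves item 3. $\square$

Candidates of any other form face the same quadratic dependence. Call $K\subseteq\mathcal S^d$ an *$\epsilon$-candidate set* for $\mathcal N$ if, for every $k$ and every choice of penalties, it contains a $(1+\epsilon)$-approximate solution.

**Theorem 6.2.** *Every collection of $n$ nodes has an $\epsilon$-candidate set of size at most $n^{\lceil1/\epsilon^2\rceil}$. If $\epsilon\le1/8$ and $n\ge1/\epsilon^2$, then every $\epsilon$-candidate set for the standard basis of $\mathbb R^n$ has size at least*
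$$(\epsilon^2n/192)^{\lfloor1/(64\epsilon^2)\rfloor}.$$

**Proof.** The first claim follows from Theorem 6.1 with $m=\lceil1/\epsilon^2\rceil$.

For the second, put $s=\lfloor1/(64\epsilon^2)\rfloor$ and $D=16s\le1/(4\epsilon^2)$. Choose a uniformly random set $F$ of $D$ coordinates. Give the corresponding nodes penalty $2$ and all others penalty $0$, and let $k=1$. Then $\mathrm{OPT}=D-\sqrt D$. A $(1+\epsilon)$-approximate center $c$ must satisfy
$$\sum_{i\in F}c_i\ge\sqrt D-\epsilon D\ge\sqrt D/2.$$

Call coordinate $i$ *large* if $c_i>1/(4\sqrt D)$. There are at most $16D=256s$ large coordinates. Those in $F$ must sum to at least $\sqrt D/4=\sqrt s$. By the Cauchy–Schwarz inequality, $F$ then contains at least $s$ of them. For a fixed $c$, this has probability at most
$$\binom{256s}{s}\Big(\frac Dn\Big)^s\le\Big(\frac{768D}n\Big)^s\le\Big(\frac{192}{\epsilon^2n}\Big)^s.$$
A candidate set must contain a suitable center for every $F$, so the union bound gives the claim. $\square$

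## 7. Conclusions

Under Gap-ETH, the exponent in the time needed to approximate Sph-$k$-MP within $1+\epsilon$, for small $\epsilon$, lies between $\Omega(k/\epsilon^2)$ and $O(k\log(k+1)/\epsilon^2)$. For every fixed $k$, it is $\Theta(1/\epsilon^2)$. The lower bound needs no penalties when $k\ge2$, so the gap from Euclidean $k$-means is caused by requiring the centers to have unit length.

We have not closed the factor $\log(k+1)$ in the exponent, and we have not determined the best constant ratio in polynomial time for unbounded $k$. Our reduction also uses negative coordinates. It would be interesting to know whether the same lower bound holds for nonnegative vectors, as arise in text data.

## REFERENCES

[1] N. Alon and A. Naor, Approximating the cut-norm via Grothendieck's inequality, *SIAM Journal on Computing*, 35 (2006), 787–803.

[2] A. Anand, M. Charikar, V. Cohen-Addad, R. Gao, F. Grandoni, E. Lee, A. Sharma and E. van Wijland, Spectral dual fitting for $k$-means, arXiv:2607.14654, (2026).

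[3] V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala and V. Pandit, Local search heuristics for $k$-median and facility location problems, *SIAM Journal on Computing*, 33 (2004), 544–562.

[4] N. Bansal, A. Blum and S. Chawla, Correlation clustering, *Machine Learning*, 56 (2004), 89–113.

[5] A. Bhattacharya, D. Goyal, R. Jaiswal and A. Kumar, On sampling based algorithms for $k$-means, *Proceedings of FSTTCS*, (2020).

[6] A. Bhattacharya, R. Jaiswal and A. Kumar, Faster algorithms for the constrained $k$-means problem, *Theory of Computing Systems*, 62 (2018), 93–115.

[7] V. Cohen-Addad, Karthik C. S., D. Saulpic and C. Schwiegelshohn, Near-optimal bounds for parameterized Euclidean $k$-means, *Proceedings of SoCG*, (2026), arXiv:2603.28268.

[8] V. Cohen-Addad, K. G. Larsen, D. Saulpic and C. Schwiegelshohn, Towards optimal lower bounds for $k$-median and $k$-means coresets, *Proceedings of STOC*, (2022), arXiv:2202.12793.

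[9] I. Dinur, The PCP theorem by gap amplification, *Journal of the ACM*, 54 (2007), Article 12.

[10] I. Dinur, Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover, *Electronic Colloquium on Computational Complexity*, TR16-128, (2016).

[11] D. Feldman, M. Monemizadeh and C. Sohler, A PTAS for $k$-means clustering based on weak coresets, *Proceedings of SoCG*, (2007), 11–18.

[12] R. Impagliazzo, R. Paturi and F. Zane, Which problems have strongly exponential complexity?, *Journal of Computer and System Sciences*, 63 (2001), 512–530.

[13] M. Inaba, N. Katoh and H. Imai, Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering, *Proceedings of SoCG*, (1994), 332–339.

[14] T. Kanungo, D. M. Mount, N. S. Netanyahu, C. D. Piatko, R. Silverman and A. Y. Wu, A local search approximation algorithm for $k$-means clustering, *Computational Geometry*, 28 (2004), 89–112.

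[15] Karthik C. S. and D. Minzer, Almost optimal lower bounds under Almost ETH for approximating Euclidean $k$-means, arXiv:2611.14892, (2026).

[16] A. Kumar, Y. Sabharwal and S. Sen, Linear-time approximation schemes for clustering problems in any dimensions, *Journal of the ACM*, 57 (2010), Article 5.

[17] P. Manurangsi and P. Raghavendra, A birthday repetition theorem and complexity of approximating dense CSPs, *Proceedings of ICALP*, (2017).

[18] C. H. Papadimitriou and M. Yannakakis, Optimization, approximation, and complexity classes, *Journal of Computer and System Sciences*, 43 (1991), 425–440.

[19] C. Wu, W. Lv, Y. Wang and D. Xu, Approximation algorithm for spherical $k$-means problem with penalty, *Journal of Industrial and Management Optimization*, 18 (2022).

[20] D. Zhang, Y. Cheng, M. Li, Y. Wang and D. Xu, Local search approximation algorithms for the spherical $k$-means problem, *Proceedings of AAIM*, (2019), 341–351.
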